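# Nearly Optimal Newton Tracking for Convex Sums on Every Asynchronous Schedule

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to logarithmic factors, how fast second-order methods can converge under arbitrary asynchrony. Each of $n$ nodes holds a convex function with an $L$-Lipschitz Hessian and answers the queries of a coordinating hub after unknown, time-varying and possibly unbounded delays. To every schedule we attach an effective number of rounds $N$. We give a Newton tracking method that, started within distance $R$ of a minimizer, has error $O(LR^3(\log N/N)^{7/2})$ for $N\ge2$. In high dimension, every deterministic method has worst-case error $\Omega(LR^3/N^{7/2})$ on the same schedule, even if it knows the schedule in advance. With bounded delays, the time per round is at most the $7/2$-power mean of the nodes' delay bounds, and restarts give global superlinear convergence for strongly convex objectives. On a directed graph with fixed delays, the method with the best hub is within logarithmic factors of the best deterministic decentralized method.**

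## I. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d}\;F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where only node $i$ of a directed network can evaluate $f_i$ and its first two derivatives. A synchronous Newton method waits for every node in every iteration. An asynchronous one keeps fast nodes working, but it must combine Taylor models of very different ages.

Pan and Liu [1] introduced a fully asynchronous Newton tracking method for (1). They proved a linear rate under bounded delays and a local condition, and left global convergence open. Their experiments suggest that asynchronous Newton methods cope with slow nodes better than synchronous ones. We ask how large this advantage can be: *on a given schedule, what accuracy can a second-order method reach, and can one method reach it without knowing the schedule?*

**Asynchronous Decentralized Methods.** The first-order methods of [2], [3] converge linearly under bounded delays. Asynchronous Newton methods have been analyzed locally [4] and under random activation [5]. Global and superlinear guarantees are available for synchronous decentralized Newton methods [6]–[8]. Complexity bounds that account for the schedule or for heterogeneous speeds have been developed for first-order methods [9]–[12]. Like [11], we route information through one distinguished node.

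**Optimal Second-Order Methods.** On one machine, the optimal error after $N$ evaluations has order $LR^3/N^{7/2}$ [13]–[16]. Sliding methods evaluate different summands at different frequencies through nested loops. Kamzolov et al. [17] obtain nearly optimal counts for two summands with high-order oracles. Kovalev and Borodich [18] treat $n$ first-order summands with a constant exponential in $n$. Randomized second-order methods for finite sums are studied in [19], [20]. In all these works, the algorithm decides which summand answers next. Under asynchrony it can neither decide nor predict this.

### A. Major Contribution

All results assume convex local functions with Lipschitz Hessians and treat arithmetic at the hub as free. The lower bounds concern deterministic methods in high dimension.

- We define the effective number of rounds of an arbitrary schedule and show that it determines the minimax error up to a polylogarithmic factor (Theorems 3.1 and 4.1). One globally convergent method attains the upper bound on all schedules, with no information about the delays.
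- Under bounded delays, the slowest node is awaited once, and the remaining time is governed by a power mean of the delays. For strongly convex $F$, restarts give superlinear convergence (Corollaries 3.3 and 3.4).
- For fixed computation and link times on any strongly connected digraph, the method with the best hub is nearly optimal among decentralized methods, including those without a hub (Theorem 4.2).

### B. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $F^*=\min F$. For rounds, $(b,b']$ means $\{b+1,\dots,b'\}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For a nonnegative vector $\sigma\in\mathbb R^n$, let

$$\langle\sigma\rangle=\Big(\frac1n\sum_{i=1}^n\sigma_i^{7/2}\Big)^{2/7}.$$

### C. Organization

Section II describes the model and the method. Section III proves the convergence rate, Section IV proves the lower bounds, and Section V concludes.

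## II. PROBLEM SETTING AND ALGORITHM DEVELOPMENT

### A. Problem Setting

*Assumption 2.1:* Each $f_i$ is convex and twice differentiable, and for some $L>0$,

$$\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L\|x-y\|\qquad\text{for all }x,y.$$

*Assumption 2.2:* $F$ has a minimizer $x^*$ with $\|x^*-x_{\rm in}\|\le R$, where $x_{\rm in}$ is the starting point.

Unlike [1], we need each $f_i$ to be convex. We do not need strong convexity, a bound on the Hessians or a bound on the delays.

One node of the strongly connected network is the *hub*. It knows $n$, $L$, $R$ and $x_{\rm in}$. A *call* of node $i$ is a time interval $[s,s']$ with $0\le s<s'$. At time $s$ the hub sends a point $y$ to node $i$, and at time $s'$ it receives $f_i(y)$, $\nabla f_i(y)$ and $\nabla^2f_i(y)$. The interval includes computation, relaying and any retransmission.

A *schedule* lists the calls of all nodes. We require only that the calls of one node have disjoint interiors, and that finitely many calls begin in bounded time. When events coincide, the hub first receives answers, then computes, and then sends queries.

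A node is *silent* on a time interval if none of its calls is contained in that interval.

*Definition 2.3 (effective rounds):* Let $t(0)$ be the first time by which every node has completed a call. For $k\ge1$, let $t(k)$ be the first time such that

$$\#\{i:\ i\text{ is silent on }[t(k-m),t(k)]\}<n\,m^{-7/2}\qquad\text{for all }m\in[k].\tag{2}$$

If there is no such time, this and all later $t(k)$ are infinite. For $T\ge t(0)$, let $N(T)=\max\{k:t(k)\le T\}$.

By the case $m=1$, each round contains a call, so $t(k)>t(k-1)$ and $N(T)$ is finite. The hub recognizes each $t(k)$ when it occurs and executes round $k$ at that moment. Nodes never wait for it.

### B. Proposed Newton Tracking Mechanism

An accelerated Newton method needs Taylor models centered where its trajectory is going to be. The right center depends on how long a model will remain in use, which is unknown. We therefore let every node evaluate forecasts at all dyadic horizons. When a node falls behind, the hub switches to a forecast with a longer horizon.

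The method runs in phases $K=1,2,\dots$. Put

$$P=2^K,\quad J=K+1,\quad\alpha=\frac{64}{P},\quad\lambda=\frac{8J}{P},\quad\Delta_K=C_0LR^3\Big(\frac JP\Big)^{7/2},\tag{3}$$

where $C_0\ge1$ is an absolute constant fixed in Section III. Phase $K$ occupies $2P$ consecutive rounds, renumbered $1,\dots,2P$. Property (2) is unaffected by this shift.

Within the phase, we change coordinates so that $x_{\rm in}=0$ and $R=1$, and we divide every $f_i$ by $\Delta_K$. The Hessians then have Lipschitz constant

$$\ell=C_0^{-1}(P/J)^{7/2}.$$

The phase starts from a point $x^0$ in the unit ball, with $A_0=1$. Round $k$ produces a weight $a_k\in[0,\alpha]$ and a point $z^k$ in the unit ball, and sets

$$A_k=A_{k-1}+a_k,\qquad A_kx^k=A_{k-1}x^{k-1}+a_kz^k.\tag{4}$$

**Forecasts.** For a round $s$, let $m$ be the largest power of two dividing $s$, and let $I_s=(s+m,s+3m]$. If $I_s\subseteq(P,2P]$, the *forecast* of round $s$ is

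$$y^s=\frac{A_sx^s+3m\alpha z^s}{\hat A_s},\qquad\hat A_s=A_s+3m\alpha,\tag{5}$$

and its *level* is $m$. For each $m\in\{1,2,4,\dots,P/2\}$, the intervals of level $m$ partition $(P,2P]$ into dyadic intervals of length $2m$.

**Blocks.** For each node $i$, Algorithm 1 divides $(P,2P]$ into *blocks*. A block $B=(b,b']$ has a center $y_B$ and a coefficient $\gamma_B\in(0,1]$. These define

$$\xi_B(z)=(1-\gamma_B)x^b+\gamma_Bz,\qquad G_B(z)=\nabla f_i(y_B)+\nabla^2f_i(y_B)\big(\xi_B(z)-y_B\big).$$

Let $a_B=\sum_{k\in B}a_k$ and $\bar z_B=a_B^{-1}\sum_{k\in B}a_kz^k$, with $\bar z_B=0$ if $a_B=0$. The *correction* of $B$ is

$$v_B=\frac{a_B}{n}\Big(\nabla f_i\big(\xi_B(\bar z_B)\big)-G_B(\bar z_B)\Big).\tag{6}$$

Computing it takes one further call of node $i$.

> **Algorithm 1** Newton tracking for node $i$, run at the hub
>
> **Initialize** an empty task list. Ignore answers to tasks of earlier phases.
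>
> **When a call of node $i$ begins,** remove and send the oldest task of the highest level in the list. If the list is empty, send $x_{\rm in}$.
>
> **At the start of a round $k>P$,** if node $i$ has no block in progress, find the forecast $y^s$ of lowest level that has $k\in I_s$ and has been answered by node $i$.
> - If there is one, start a *regular* block of that level. It runs from $k$ to the end of $I_s$, with $y_B=y^s$ and $\gamma_B=1-A_{k-1}/\hat A_s$.
> - Otherwise use the *fallback* block $B=\{k\}$, with $y_B=x_{\rm in}$ and $\gamma_B=1$.
>
> **At the end of round $k$,** post the forecast $y^k$ as a task, if it is defined. If a regular block $B$ ends, also post $\xi_B(\bar z_B)$ as a task with the level of $B$.

Each $G_B$ is the gradient of a convex quadratic. Let $q_k$ be the average of these quadratics over the $n$ blocks that contain $k$. As in [1], this average is tracked by adding a node's new model and subtracting its old one. Let $c_k$ be the sum of the corrections whose answers arrive after $t(k-1)$ and no later than $t(k)$.

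### C. Implementation of the Proposed Mechanism

Forecasts are accurate only if $z^k$ moves slowly on every time scale. To enforce this, the hub keeps a proximal center $w_r$ for each of the $J$ radii $r\in\mathcal R=\{0,2^{-1},\dots,2^{-K}\}$. For a trial weight $a\in[0,\alpha]$, let

$$z(a)=\arg\min_{\|z\|\le1}\Big\{a\,q_k(z)+\langle c_k,z\rangle+\frac1{2J}\sum_{r\in\mathcal R}\big(\|z-w_r^{k-1}\|-r\big)_+^2\Big\}.\tag{7}$$

Let $w_r(a)$ be the projection of $w_r^{k-1}$ onto the ball of radius $r$ around $z(a)$, and measure the movement by

$$\omega(a)=\sum_{r\in\mathcal R}r\,\|w_r(a)-w_r^{k-1}\|.$$

The term $r=0$ makes (7) strongly convex, so $z(a)$ and $\omega(a)$ are continuous in $a$. A variable $D_k$ records movement in excess of $\lambda$ per round.

> **Algorithm 2** Accelerated asynchronous Newton tracking
>
> **Initialize:** Query $x_{\rm in}$ until all nodes have answered. Output a minimizer of the quadratic Taylor model of $F$ at $x_{\rm in}$ over $\|x-x_{\rm in}\|\le R$.
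>
> **For** $K=1,2,\dots$, let $x^0$ be the current output and run Algorithm 1 for every node. For $0\le k\le P$, set $z^k=w_r^k=0$, $x^k=x^0$, $A_k=1$ and $a_k=\omega_k=D_k=0$. For $k=P+1,\dots,2P$:
> 1. If $D_{k-1}+\omega(\alpha)\le\lambda$, take $a_k=\alpha$. Otherwise, if $D_{k-1}+\omega(0)\ge\lambda/2$, take $a_k=0$. Otherwise find by bisection an $a_k$ with $\lambda/2\le D_{k-1}+\omega(a_k)\le\lambda$.
> 2. Set $z^k=z(a_k)$, $w_r^k=w_r(a_k)$, $\omega_k=\omega(a_k)$ and $D_k=(D_{k-1}+\omega_k-\lambda)_+$. Apply (4).
>
> **Output** $x^{2P}$ at the end of each phase.

The bisection uses no calls. Several ingredients have precedents. The contraction $\xi_B$ follows [18], [21]. The correction (6) is a delayed form of the extragradient step in [13]. Reducing a weight after the query is related to [15]. The update of $w_r$ is the play operator of hysteresis theory [22].

## III. CONVERGENCE ANALYSIS

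*Theorem 3.1:* There are absolute constants $C_0$ and $C$ with the following property. Under Assumptions 2.1 and 2.2, for every schedule and every $T\ge t(0)$, the output $\hat x$ of Algorithm 2 at time $T$ satisfies

$$F(\hat x)-F^*\le CLR^3\left(\frac{\log(N(T)+2)}{N(T)+1}\right)^{7/2}.\tag{8}$$

*Remark 3.2:* Call a time interval a *sweep* if no node is silent on it. A synchronous iteration needs a sweep. Let $E$ be the largest number of consecutive sweeps that fit in $[t(0),T]$. By (2), a round is complete once a sweep has occurred in it, and any $\lceil n^{2/7}\rceil$ consecutive rounds form a sweep. Hence

$$E\le N(T)<\lceil n^{2/7}\rceil(E+1).$$

Asynchrony thus multiplies the number of useful rounds by at most about $n^{2/7}$. By the next corollary, this order is reached when one node is $n^{2/7}$ times slower than all the others.

Write $\Lambda=(LR^3/\varepsilon)^{2/7}$.

*Corollary 3.3:* Let Assumptions 2.1 and 2.2 hold, and suppose that every closed time interval of length $\sigma_i$ contains a call of node $i$. Then $t(k)\le\max_i\sigma_i+k\langle\sigma\rangle$. Without knowing $\sigma$, Algorithm 2 reaches error $\varepsilon$ in time

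$$O\Big(\max_i\sigma_i+\langle\sigma\rangle\,\Lambda\log(2+\Lambda)\Big).$$

*Corollary 3.4:* Let Assumptions 2.1 and 2.2 hold, let $F$ be $\mu$-strongly convex with $\mu>0$ known, and put $\chi=2+LR/\mu$. On every schedule, a restarted Algorithm 2 reaches error $\varepsilon$ once it has completed $O(\log\log(4+\mu R^2/\varepsilon))$ stages. Each stage consists of one sweep followed by effective rounds counted from that sweep. All stages together use $O(\chi^{2/7}\log\chi)$ rounds. Under the delay bounds of Corollary 3.3, the time is

$$O\Big(\langle\sigma\rangle\,\chi^{2/7}\log\chi+\max_i\sigma_i\cdot\log\log(4+\mu R^2/\varepsilon)\Big).$$

*Proof of Theorem 3.1:* We fix a phase and work in its normalization. Step I counts the blocks of each level, Step II controls the iterates, and Step III shows that the phase reduces the error bound by a factor of 16.

### A. Step I

For a regular block $B$, let $k(B)$ be the round in which $v_B$ enters $c_k$. We call $B$ *open* from its first round through $k(B)$, or through $2P$ if its correction does not arrive during the phase.

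*Lemma 3.5:* In any round, at most $\nu_m=O(Jnm^{-7/2})$ blocks of level $m$ are open. At most $O(JnP^{-7/2})$ nodes use a fallback block during the phase.

*Proof:* Fix a level $m$. Period $q$ is the time interval $[t((q-1)m),t(qm)]$. Call a node *slow* in a period if the period contains fewer than three of its calls. For $m\ge4$, a slow node is silent on one of the four parts of the period that consist of $m/4$ rounds. By (2), each period therefore has at most $512\,nm^{-7/2}$ slow nodes. This bound is trivial for $m\le2$.

For a given node, let $Q_q$ count its tasks of level at least $m$ that were posted before round $qm$ and are unanswered at time $t(qm)$. Such tasks are posted only in rounds divisible by $m$, at most two at a time, and they have priority over all other tasks. Hence $Q_0=0$ and

$$Q_q\le\begin{cases}Q_{q-1}+2&\text{if the node is slow in period }q,\\(Q_{q-1}-1)_+&\text{otherwise.}\end{cases}$$

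Call the node *$m$-late at round $qm$* if $Q_q>0$. In that case let $j\ge1$ be minimal with $Q_{q-j}=0$. By the recursion, the node was slow in more than $j/3$ of the last $j$ periods. Round $j$ up to a power of two $j'$. The node was then slow in more than $j'/6$ of the last $\min\{j',q\}$ periods.

For each $j'$, double counting shows that at most $6\cdot512\,nm^{-7/2}$ nodes have this property. There are at most $K+2\le2J$ values of $j'$. So the number of $m$-late nodes at a given round is at most

$$\beta_m=6144\,Jnm^{-7/2}.$$

A node that uses a fallback block has not answered the forecast $y^{P/2}$ by round $P$. It is therefore $(P/2)$-late at round $P$, which proves the second claim.

For the first claim, consider an interval of level $m\ge2$. Each node has at most one block of level $m$ in it. When such a block starts, the forecast of level $m/2$ for the current half of the interval is unanswered. The node is thus $(m/2)$-late at the left endpoint of that half. Hence the interval holds at most $2\beta_{m/2}$ blocks of level $m$. This also holds for $m=1$, since $\beta_{1/2}\ge n$.

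Now let $k$ lie in the level-$m$ interval $(h,h+2m]$. This interval and the preceding one hold at most $4\beta_{m/2}$ blocks of level $m$. Any other level-$m$ block open at $k$ ended by round $h-2m$, and its correction is unanswered at $t(h)$. Its node is therefore $m$-late at round $h$.

Such a node has at most two of these older open blocks. Suppose it had three, the first ending in round $b'$. The forecast used by the third was posted in round $b'+m$ or later, hence after the correction task of the first. Both tasks have level $m$, so the correction was answered before the forecast, and thus before $t(h)$. This is a contradiction. We may take $\nu_m=4\beta_{m/2}+2\beta_m$. ∎

### B. Step II

Let $W_k=\sum_{j\le k}\omega_j$ and $W=W_{2P}$.

*Lemma 3.6:* The iterates satisfy

$$\sum_{k>P}\langle a_k\nabla q_k(z^k)+c_k,\;z^k-x^*\rangle\le\frac12-\frac WJ.\tag{9}$$

For $s\le k$ and $v\ge\max\{W_k-W_s,1/P\}$,

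$$\|z^k-z^s\|\le4\sqrt v.\tag{10}$$

If $a_k>0$, then $W_k-W_s\le\lambda(k-s)$ for all $s\le k$. Finally, at most $2W/\lambda$ rounds $k>P$ have $a_k<\alpha$.

*Proof:* The gradient of $\frac12(\|z-w_r^{k-1}\|-r)_+^2$ at $z^k$ is $h_r=w_r^k-w_r^{k-1}$. If $h_r\ne0$, then $z^k-w_r^k=rh_r/\|h_r\|$. Hence

$$\langle h_r,z^k-x^*\rangle=r\|h_r\|+\langle h_r,w_r^k-x^*\rangle\ge r\|h_r\|+\tfrac12\|w_r^k-x^*\|^2-\tfrac12\|w_r^{k-1}-x^*\|^2.$$

Since $\|x^*\|\le1$, optimality in (7) gives

$$\Big\langle a_k\nabla q_k(z^k)+c_k+\frac1J\sum_rh_r,\;z^k-x^*\Big\rangle\le0.$$

Summing over $k$ proves (9).

We always have $\|z^k-w_r^k\|\le r$. For each positive $r\in\mathcal R$, it follows that

$$\|z^k-z^s\|\le2r+\|w_r^k-w_r^s\|\le2r+v/r.$$

If $1/P\le v\le1$, choose $r\in\mathcal R\cap[\sqrt v/2,\sqrt v]$ to obtain (10). If $v>1$, then (10) holds because both points lie in the unit ball.

The recursion for $D_k$ gives $D_k\ge W_k-W_s-\lambda(k-s)$. If $a_k>0$, then $D_k=0$, which proves the third claim.

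In every round, $D_k\le D_{k-1}+\omega_k$. If $k>P$ and $a_k<\alpha$, then $D_{k-1}+\omega_k\ge\lambda/2$, so $D_k\le D_{k-1}+\omega_k-\lambda/2$. Summing and using $D_{2P}\ge0$ proves the last claim. ∎

### C. Step III

Assume that $F(x^0)-F^*\le1$. We show that $F(x^{2P})-F^*\le1/16$.

**Progress in one block.** Let $B=(b,b']$ be a block of node $i$. Write $a=a_B$, $\gamma=\gamma_B$ and $\xi=\xi_B(\bar z_B)$. We have $\gamma\ge a/A_{b'}$: for a regular block because $\hat A_s\ge A_{b'}$, and for a fallback block because $\gamma=1$. Thus both coefficients in

$$A_{b'}x^{b'}=(A_{b'}-a/\gamma)\,x^b+(a/\gamma)\,\xi$$

are nonnegative. Using convexity of $f_i$ twice,

$$\begin{aligned}A_{b'}f_i(x^{b'})-A_bf_i(x^b)-af_i(x^*)&\le\frac a\gamma\big(f_i(\xi)-(1-\gamma)f_i(x^b)-\gamma f_i(x^*)\big)\\&\le a\langle\nabla f_i(\xi),\bar z_B-x^*\rangle.\end{aligned}$$

The function $z\mapsto\langle G_B(z),z-x^*\rangle$ is a convex quadratic. By (6) and Jensen's inequality, the last expression is at most

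$$\sum_{k\in B}a_k\langle G_B(z^k),z^k-x^*\rangle+n\langle v_B,\bar z_B-x^*\rangle.$$

Sum over all blocks of all nodes, divide by $n$, and apply (9). This yields

$$A_{2P}\big(F(x^{2P})-F^*\big)+\frac WJ\le\frac32+\mathcal E,\qquad\mathcal E=\sum_B\langle v_B,\bar z_B-\zeta_B\rangle.\tag{11}$$

Here $\zeta_B=z^{k(B)}$ if the correction of $B$ was applied, and $\zeta_B=x^*$ otherwise.

**Size of a correction.** Let $B$ be a regular block of level $m$ with center $y^s$ and $a_B>0$. By (4) and (5),

$$\hat A_s(\xi-y^s)=\sum_{s<k\le b}a_k(z^k-z^s)+(\hat A_s-A_b)(\bar z_B-z^s).$$

The right side is a nonnegative combination, with total weight $3m\alpha$, of vectors $z^k-z^s$ with $a_k>0$ and $s<k\le s+3m$. By Lemma 3.6, each of these vectors has norm at most $4\sqrt{3m\lambda}$. Since $\hat A_s\ge1$ and $a_B\le2m\alpha$, Taylor's inequality gives

$$\|v_B\|\le\frac{2m\alpha}{n}\cdot\frac\ell2\big(12m\alpha\sqrt{3m\lambda}\big)^2=O\Big(\frac{\ell J}{n}\Big(\frac mP\Big)^4\Big).\tag{12}$$

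The same bound is trivial when $a_B=0$.

**Total error.** Every block of level $m$ is open in the last round of its interval. By Lemma 3.5, there are at most $\nu_mP/m$ such blocks.

Let $W_B$ be the sum of $\omega_k$ over the rounds in which $B$ is open. Lemma 3.5 also gives $\sum_BW_B\le\nu_mW$, where the sum is over level $m$. For a corrected block, (10) gives $\|\bar z_B-\zeta_B\|\le4\sqrt{W_B+1/P}$. The uncorrected blocks of level $m$ are open in round $2P$, so there are at most $\nu_m$ of them, and each has $\|\bar z_B-\zeta_B\|\le2$. By the Cauchy–Schwarz inequality,

$$\sum_{B\text{ of level }m}\|\bar z_B-\zeta_B\|\le6\,\nu_m\sqrt{(P/m)(W+1)}.$$

When we multiply by (12), the powers of $m$ cancel. Each of the $K$ levels thus contributes $O(\ell J^2P^{-7/2}\sqrt{W+1})$ to $\mathcal E$.

A fallback block has $\|v_B\|\le a_B\ell/(2n)$, and the weights of one node's blocks sum to at most 64. By Lemma 3.5, fallback blocks contribute $O(\ell JP^{-7/2})$. Therefore, for an absolute constant $C_1$ that does not depend on $C_0$,

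$$\mathcal E\le C_1\ell J^3P^{-7/2}\sqrt{W+1}=\frac{C_1}{C_0}\sqrt{\frac{W+1}{J}}.$$

**Conclusion.** Take $C_0=\max\{1,4C_1\}$. Then $\mathcal E\le\frac14+\frac W{8J}$, and (11) becomes

$$A_{2P}\big(F(x^{2P})-F^*\big)+\frac{7W}{8J}\le\frac74.$$

Hence $W\le2J$. By Lemma 3.6, at least $P/2$ rounds have $a_k=\alpha$. So $A_{2P}\ge33$ and $F(x^{2P})-F^*\le1/16$.

In the original units, phase $K$ turns an error of at most $\Delta_K$ into an error of at most $\Delta_K/16\le\Delta_{K+1}$. The initial Taylor model differs from $F$ by at most $LR^3/6$ on the ball, so the first output has error at most $LR^3/3\le\Delta_1$. By induction, the current output has error at most $\Delta_K$ throughout phase $K$. During that phase, $2^{K+1}\le N(T)+4<2^{K+2}$. Substituting in (3) proves (8). ∎

### D. Proofs of the Corollaries

*Proof of Corollary 3.3:* Clearly $t(0)\le\max_i\sigma_i$. Suppose the bound holds before round $k$, and let $t=\max_i\sigma_i+k\langle\sigma\rangle$. A node silent on $[t(k-m),t]$ has $\sigma_i>m\langle\sigma\rangle$. By Markov's inequality, fewer than $nm^{-7/2}$ nodes satisfy this. Hence $t(k)\le t$. The time bound now follows from (8). ∎

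*Proof of Corollary 3.4:* Choose $M=O(\chi^{2/7}\log\chi)$ such that

$$CLR\big(\log(M+2)/M\big)^{7/2}\le2^{-9}\mu.$$

Define $R_0=R$ and $R_{j+1}^2=2^{-8+7j/2}R_j^3/R$. Stage $j=0,1,\dots$ runs Algorithm 2 from the latest output, with radius $R_j$, for $\lfloor2^{-j}M\rfloor$ rounds after its initial sweep. The total number of rounds is at most $2M$.

If stage $j$ starts within $R_j$ of $x^*$, then (8) bounds its error by $\mu R_{j+1}^2/2$. By strong convexity, it ends within $R_{j+1}$ of $x^*$. The numbers $\pi_j=2^{7j/2}R_j/(2R)$ satisfy $\pi_0=1/2$ and $\pi_{j+1}=\pi_j^{3/2}$. Hence $R_j\le2R\cdot2^{-(3/2)^j}$, which gives the number of stages. Corollary 3.3, applied to each stage, gives the time. ∎

## IV. LOWER BOUNDS

In the first theorem, each query and the output may be any deterministic function of the schedule and of all answers received so far.

*Theorem 4.1:* Fix a schedule, a time $T\ge t(0)$ and $\mu\ge0$. For all sufficiently large $d$ and every deterministic method, there are $\mu$-strongly convex functions $f_i$ satisfying Assumptions 2.1 and 2.2 for which the output at time $T$ obeys

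$$F(\hat x)-F^*\ge\frac{LR^3}{3072\,(N(T)+1)^{7/2}}-\frac{\mu R^2}{4}.$$

For $T<t(0)$, no finite error can be guaranteed.

With $\mu=0$, this matches (8) up to the logarithm. With $\mu>0$, it shows that error $\mu R^2/4$ already requires $N(T)+1=\Omega((LR/\mu)^{2/7})$.

The second theorem allows methods without a hub. Node $i$ performs one evaluation at a time, and each takes time $\tau_i>0$. A message from $i$ to $j$ takes the shortest-path time $\rho(i,j)<\infty$. Nodes choose when to evaluate and may send arbitrary messages. Define

$$\sigma^c_i=\tau_i+\rho(c,i)+\rho(i,c),\qquad\sigma_*=\min_{c\in[n]}\langle\sigma^c\rangle,\qquad\sigma_{\max}=\max_{i,j}\big(\tau_i+\rho(i,j)\big).$$

*Theorem 4.2:* Let $T_\varepsilon$ be the infimum of the times in which a deterministic method on this network can give every node a point of error at most $\varepsilon$, in all dimensions and for all instances satisfying Assumptions 2.1 and 2.2. Then

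$$\Omega\Big(\sigma_{\max}+\frac{\sigma_*\Lambda}{\log2n}\Big)\le T_\varepsilon\le O\big(\sigma_{\max}+\sigma_*\Lambda\log(2+\Lambda)\big).$$

Algorithm 2 attains the upper bound when its hub minimizes $\langle\sigma^c\rangle$.

### A. A Hard Instance

We use a weighted version of the cubic chain and the resisting oracle of [16]. The links of the chain are divided among the nodes, as in [23]. In both models, a decision for node $j$ at time $t$ depends only on the calls of each node $i$ that ended by time $t-\rho(i,j)$. For Theorem 4.1, take $\rho=0$.

*Lemma 4.3:* Let $S_0=\{i_0\}$, and let $S_1,\dots,S_p\subseteq[n]$ satisfy $|S_l|\ge nm_l^{-7/2}$, where $m_l>0$. Put $M=\sum_lm_l$. Suppose that functions $\kappa_i(t)\in\{-1,0,1,\dots\}$ satisfy:

(a) $\kappa_j(t')\ge\kappa_i(t)$ whenever $t'\ge t+\rho(i,j)$;

(b) if $i\in S_l$ and $[s,s']$ is a possible call of node $i$ with $\kappa_i(s)=l-1$, then $\kappa_i(s')\ge l$.

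If $\kappa_j(T)<p$ and $d$ is large enough, then every deterministic method has an admissible instance with $\mu$-strongly convex $f_i$ on which the output of node $j$ at time $T$ has error at least $LR^3/(3072M^{7/2})-\mu R^2/4$.

*Proof:* Take $x_{\rm in}=0$. Put $\theta_l=m_l/M$, $\theta_0=\theta_{p+1}=0$ and $\eta_l=\theta_l+\theta_{l+1}$. For orthonormal vectors $u_0,\dots,u_p$, let $\phi_l(x)=\langle u_l,x\rangle/\sqrt{\eta_l}$. Define

$$g_0=nLR\Big(\phi_0-\frac R2\Big)^2,\qquad g_l=\frac L{48}\theta_l^{3/2}|\phi_l-\phi_{l-1}|^3,\qquad f_i=\frac\mu2\|x\|^2+\sum_{l:\,i\in S_l}g_l.$$

The linear map $V:x\mapsto(\sqrt{\theta_l}(\phi_l-\phi_{l-1}))_{l\in[p]}$ is bidiagonal in the basis $(u_l)$, with entries of modulus at most one. Hence $\|V\|\le2$, and each $\nabla^2f_i$ has Lipschitz constant at most $\frac L8\|V\|^3\le L$.

All $g_l$ vanish at $\frac R2\sum_l\sqrt{\eta_l}\,u_l$, whose squared norm is $R^2/2$. So $F^*\le\mu R^2/4$, and $F$ has a minimizer of norm at most $R$.

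Let $x\perp u_p$. By Jensen's inequality,

$$\frac1n\sum_{l\ge1}|S_l|\,g_l(x)\ge\frac{L}{48M^{7/2}}\sum_{l\ge1}\theta_l\Big|\frac{\phi_l-\phi_{l-1}}{\theta_l}\Big|^3\ge\frac{L|\phi_0|^3}{48M^{7/2}}.$$

If $\phi_0\ge R/4$, this gives $F(x)\ge LR^3/(3072M^{7/2})$. Otherwise $g_0/n\ge LR^3/16$, and the same bound holds because $M\ge1$. It remains to make the output orthogonal to $u_p$.

Let $f^{(l)}$ be the instance with $g_l,\dots,g_p$ deleted. It involves only $u_0,\dots,u_{l-1}$. Choose $u_l$ orthogonal to these vectors, to all queries made by time $T$ in the runs on $f^{(0)},\dots,f^{(l)}$, and to the time-$T$ outputs of those runs. The number of constraints is bounded independently of $d$.

We claim that the runs on $f^{(l)}$ and on the full instance agree at every pair $(i,t)$ with $t\le T$ and $\kappa_i(t)<l$. We use induction on $l$, and for fixed $l$ induction on the order in which calls end. By (a), it suffices to consider a call $[s,s']$ of node $i$ with $\kappa_i(s')<l$ whose query $x$ is the same in both runs, and to show that its answer is also the same.

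Since $x\perp u_l,\dots,u_p$, the terms $g_{l+1},\dots,g_p$ vanish at $x$ together with their first two derivatives. If $i\in S_l$, then (a) and (b) force $\kappa_i(s)<l-1$. In that case $l\ge1$, and the claim for $l-1$ gives $x\perp u_{l-1}$. So $g_l$ also vanishes at $x$ with its first two derivatives. The answers therefore agree.

For $l=p$, the claim shows that the output of node $j$ is orthogonal to $u_p$. ∎

### B. Proof of Theorem 4.1

If the output cannot depend on any answer of some node $i$, give that node one of the two functions $H\|x\pm Ru\|^2$, where $\|u\|=1$. Give every other node $\frac\mu2\|x\|^2$. The output is the same in both cases, and its larger error tends to infinity with $H$. This proves the statement for $T<t(0)$.

Now let $1\le k\le N(T)+1$. At every time before $t(k)$, condition (2) fails for some $m$ and some set of silent nodes. There are finitely many such pairs, so one pair works at times tending to $t(k)$. Thus, for some $m\in[k]$, at least $nm^{-7/2}$ nodes are silent on $[t(k-m),t(k))$. This includes the case $t(k)=\infty$.

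Apply this fact backwards from $N(T)+1$. We obtain rounds $0=k_0<\dots<k_p=N(T)+1$ and sets $S_l$ that are silent on $[t(k_{l-1}),t(k_l))$, with $|S_l|\ge nm_l^{-7/2}$ for $m_l=k_l-k_{l-1}$.

Let $i_0$ be a node whose first call ends at $t(0)$. For every node $i$, put $\kappa_i(t)=\max\{l:t(k_l)\le t\}$, with value $-1$ for $t<t(0)$. Conditions (a) and (b) hold, and $\kappa_i(T)<p$. Lemma 4.3 applies with $M=N(T)+1$. ∎

### C. Proof of Theorem 4.2

With hub $c$ and back-to-back calls, every interval of length $2\sigma_i^c$ contains a call of node $i$. Corollary 3.3 and a final broadcast give the upper bound.

For the lower bound, suppose that a method succeeds at time $T$. The first paragraph of Section IV-B shows that $T\ge\sigma_{\max}$. Put $\Gamma=40T/\Lambda$. It suffices to prove $\sigma_*=O(\Gamma\log2n)$.

Let $\tau_{(s)}$ be the $s$-th largest evaluation time, and let $\rho(S,S')=\min_{i\in S,\,j\in S'}\rho(i,j)$. We first show that

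$$\tau_{(s)}\le\Gamma(n/s)^{2/7},\qquad\rho(S,S')\le\Gamma(n/s)^{2/7}\quad\text{if }|S|,|S'|\ge s.\tag{13}$$

Let $\delta$ denote the left side in either case. We may assume $0<\delta\le T$. Apply Lemma 4.3 with $\mu=0$, any $i_0$, $p=2\lfloor T/\delta\rfloor+2$ and $m_l=(n/s)^{2/7}$, as follows.

- For the first bound, let every $S_l$ with $l\ge1$ consist of the $s$ slowest nodes, and put $\kappa_i(t)=\lfloor t/\delta\rfloor$.
- For the second, let $S_l=S$ for odd $l$ and $S_l=S'$ for even $l\ge2$. For $t\in[q\delta,(q+1)\delta)$, put $\kappa_i(t)=2q+1$ if $\rho(S,\{i\})\le t-q\delta$, and $\kappa_i(t)=2q$ otherwise. Condition (a) follows from the triangle inequality. Condition (b) is vacuous, since $\kappa_i$ is odd on $S$ and even on $S'$.

The lemma gives $M\ge\Lambda/10$, while $M\le(4T/\delta)(n/s)^{2/7}$. This proves (13).

Next we find a central node by region growing [24]. Let $B(v,r)=\{j:\rho(v,j)\le r\}$ be the out-ball of $v$, and define in-balls symmetrically. We claim that for some node $c$, both balls of radius $r_0=3\Gamma\log_2n$ contain at least $n/12$ nodes.

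Suppose not. After reversing all edges if necessary, there is a set $U$ of at least $n/2$ nodes whose out-balls of radius $r_0$ have fewer than $n/12$ nodes. Pick $v\in U$ and the least integer $j\ge0$ with

$$|U\cap B(v,3\Gamma(j+1))|\le2\,|U\cap B(v,3\Gamma j)|.$$

Then $2^j\le n$. Record $U\cap B(v,3\Gamma j)$ as a *core*, delete the larger ball from $U$, and repeat until $U$ is empty.

Each core has fewer than $n/12$ nodes, and together the cores have at least $n/4$. The distance from a core to any later core exceeds $3\Gamma$. We can therefore split the list into early cores $S$ and late cores $S'$ with $|S|,|S'|\ge n/12$ and $\rho(S,S')>3\Gamma$. This contradicts (13), since $12^{2/7}<3$.

Apply (13) to $B(c,r_0)$ and the $s$ nodes farthest from $c$. The $s$-th largest value of $\rho(c,i)$ is then at most $r_0+\Gamma(12n/s)^{2/7}$. The same holds for $\rho(i,c)$. With the first bound in (13), Minkowski's inequality gives

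$$\langle\sigma^c\rangle\le2r_0+3\Gamma\Big(12\sum_{s=1}^n\frac1s\Big)^{2/7}=O(\Gamma\log2n).\qquad∎$$

## V. CONCLUSIONS

For convex local functions with Lipschitz Hessians, the effective round count (2) determines the deterministic minimax error of an asynchronous schedule in high dimension, up to a polylogarithmic factor. One hub-coordinated Newton tracking method attains this rate on all schedules without knowing the delays.

Several questions remain open. The upper and lower bounds differ by one logarithm in the number of rounds. The proof uses convexity of every $f_i$, and not only of their average. Under time-varying link delays, our comparison is with methods that use the same calls, so a method without a fixed hub might do better. Finally, our constants are large, and we have not tested the method numerically.

## REFERENCES

[1] Z. Pan and H. Liu, "A fully asynchronous Newton tracking method for decentralized optimization," in *Proc. 62nd IEEE Conference on Decision and Control*, 2023.

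[2] Y. Tian, Y. Sun, and G. Scutari, "Achieving linear convergence in distributed asynchronous multiagent optimization," *IEEE Trans. Automatic Control*, vol. 65, no. 12, 2020.

[3] J. Zhang and K. You, "Fully asynchronous distributed optimization with linear convergence in directed networks," arXiv:1901.08215, 2019.

[4] N. Bof, R. Carli, G. Notarstefano, L. Schenato, and D. Varagnolo, "Multiagent Newton–Raphson optimization over lossy networks," *IEEE Trans. Automatic Control*, vol. 64, no. 7, 2019.

[5] F. Mansoori and E. Wei, "A fast distributed asynchronous Newton-based optimization algorithm," *IEEE Trans. Automatic Control*, vol. 65, no. 7, 2020.

[6] H. Liu, J. Zhang, A. M.-C. So, and Q. Ling, "A communication-efficient decentralized Newton's method with provably faster convergence," arXiv:2210.00184, 2022.

[7] A. Agafonov et al., "Decentralized inexact cubic Newton method with consensus procedure," arXiv:2605.21169, 2026.

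[8] W. Hu, P. Xie, Y.-X. Yuan, and L. Zhang, "Distributed gradient-regularized Newton method: Scheduled consensus and $O(\epsilon^{-1})$ global iteration complexity," arXiv:2605.19396, 2026.

[9] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *NeurIPS*, 2018.

[10] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

[11] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[12] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," in *ICLR*, 2025.

[13] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optimization*, vol. 23, no. 2, 2013.

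[14] D. Kovalev and A. Gasnikov, "The first optimal acceleration of high-order methods in smooth convex optimization," in *NeurIPS*, 2022.

[15] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, "Optimal and adaptive Monteiro–Svaiter acceleration," in *NeurIPS*, 2022.

[16] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Mathematical Programming*, vol. 178, 2019.

[17] D. Kamzolov, A. Gasnikov, and P. Dvurechensky, "On the optimal combination of tensor optimization methods," arXiv:2002.01004, 2020.

[18] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601, 2024.

[19] A. Tsedenov and D. Kovalev, "An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity," arXiv:2610.10495, 2026.

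[20] X. Zhang, L. Chen, Z. Li, and J. Zhang, "Near-optimal second-order convex finite-sum optimization under individual smoothness," arXiv:2610.42040, 2026.

[21] N. Doikov and Y. Nesterov, "Contracting proximal methods for smooth convex optimization," *SIAM J. Optimization*, vol. 30, no. 4, 2020.

[22] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Springer, 1989.

[23] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

[24] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, no. 6, 1999.
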